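# Convergence of the Discrete Gradient and Secant Methods without Accurate Subgradient Approximations

Claude

*Autonomous unpublished manuscript*

**Abstract** Kiwiel showed that a bundle method containing the discrete gradient and secant methods either drives a locally Lipschitz objective on $\mathbb R^n$ to $-\infty$ or has only Clarke stationary cluster points. He assumed that every vector entering the bundle is asymptotically a subgradient. Keeping weak forms of his mean value and boundedness conditions, we obtain this conclusion almost surely when the vectors are correct only on average (with locally bounded variance), or only with a small positive probability. We then require nonsummable locality radii, which is necessary, and steps bounded by a multiple of the radius. Both restrictions disappear for sufficiently reliable oracles, so Kiwiel's theorem is a special case. Randomized discrete gradients built from three function values qualify for every locally Lipschitz objective. For these, an averaging variant needs neither restriction, and it has a polynomial complexity bound when the objective is Lipschitz and bounded below. A deterministic variant, with nonincreasing nonsummable radii and the same step bound, needs no approximation property at all.

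**Keywords** Nonsmooth optimization · Derivative-free optimization · Bundle methods · Discrete gradient · Random oracles

**Mathematics Subject Classification** 65K10 · 90C26 · 90C56

## 1 Introduction

We are concerned with minimizing a locally Lipschitz function $f:\mathbb R^n\to\mathbb R$ by the *discrete gradient* (DG) method [2] and the secant method [3]. Kiwiel [15] cast both as one bundle method with approximate subgradients. He proved that either the $f$-values tend to $-\infty$ or all cluster points are Clarke stationary [15, Thm. 3.1]. His key hypothesis is that *all* vectors supplied to the method lie close to the subdifferential once the locality radius is small. For a derivative-free method this is a real restriction: when $n\ge2$, no deterministic formula with a bounded number of $f$-values satisfies it for all Lipschitz $f$ (Prop. 4.1).

We make four contributions. First, we show that the same method converges almost surely if, near each nonstationary point, the supplied vector falls in a suitable bounded part of a half-space with positive probability (Thm. 3.1). Errors need not tend to zero, and need not have mean zero. The theorem ties the admissible radii and step sizes to the failure probability. When that probability is zero it imposes no restriction and recovers [15, Thm. 3.1]. Its condition on the radii is sharp (Ex. 3.1).

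Second, with nonsummable radii and steps bounded by a multiple of the radius, it suffices that the vectors be correct in the mean and have locally bounded second moments. This covers a three-point randomized discrete gradient for every locally Lipschitz $f$ (Cor. 3.1).

Third, for this discrete gradient we remove both restrictions by averaging instead of projecting. For Lipschitz $f$ bounded below, the resulting method also matches the evaluation bound of [18] up to a logarithmic factor (Thm. 4.1 and Rem. 4.1).

Fourth, we give a deterministic restart rule under which the approximation hypothesis can be deleted, provided the radii are nonincreasing and nonsummable and the steps are bounded as above (Thm. 4.2).

Among related methods, nonderivative gradient sampling [16] assumes that $f$ is continuously differentiable on an open dense set. Noisy gradient sampling [5] reaches stationarity only up to the noise level. Models and directions that are good with a fixed probability were analyzed for smooth $f$ in [4, 14]. Methods that search along dense directions [1, 11, 21] do yield Clarke stationarity from $f$-values, but their analyses do not apply to directions computed from a bundle and give no polynomial bound for general Lipschitz $f$. Polynomial bounds for approximate stationarity were obtained in [8, 9, 18, 23] for a prescribed accuracy, without a statement on all cluster points. We know of no earlier derivative-free method with both guarantees of Theorem 4.1.

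Our proof waits for a favorable event of small probability, as in the analysis of gradient sampling [6], and weighs successes against failures in the spirit of [4, 14]. Other borrowed ideas are credited where they are used.

The method and our assumptions are stated in Section 2, and the main theorem is proved in Section 3. Section 4 treats the averaging and deterministic variants.

## 2 A bundle method with unreliable subgradients

Throughout, $f$ is locally Lipschitz, $B(x,\varepsilon)$ is the closed Euclidean ball and $\mathbb S$ is the unit sphere. We write $\partial f$ for the Clarke subdifferential [7] and $\partial_\varepsilon f(x):=\operatorname{co}\partial f(B(x,\varepsilon))$ for its enlargement [13], a compact convex set. A point $\bar x$ is *stationary* if $0\in\partial f(\bar x)$. By separation and upper semicontinuity of $\partial f$, each nonstationary $\bar x$ admits $v\in\mathbb S$ and $c,\rho>0$ such that

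$$\langle g,v\rangle\ge 2c\quad\text{for all } g\in\partial_\rho f(\bar x)+B(0,\rho).\tag{1}$$

Let $s(x,d,\varepsilon):=[f(x+\varepsilon d)-f(x)]/\varepsilon$. The oracle of [15] is a mapping $\gamma(x,d,\varepsilon)$, bounded in $d\in\mathbb S$ for fixed $(x,\varepsilon)$, with the *mean value property*

$$\langle\gamma(x,d,\varepsilon),d\rangle=s(x,d,\varepsilon).\tag{2}$$

It must also have the *approximation property*: for each $\bar x$ and $\rho>0$ there are $\tau,\bar\varepsilon>0$ such that

$$\gamma(x,d,\varepsilon)\in\partial_\rho f(\bar x)+B(0,\rho)\quad\text{for all }x\in B(\bar x,\tau),\ d\in\mathbb S,\ \varepsilon\in(0,\bar\varepsilon].\tag{3}$$

We allow the oracle to be random, and we index the radii by a stage counter $j$.

**Algorithm 2.1** (bundle method of [15], arranged in stages)

**Step 0** (*Initialization*). Choose $x^1\in\mathbb R^n$, $\kappa\in(0,1)$, and positive sequences $\varepsilon_j\to0$ and $\nu_j\to0$. Set $k:=j:=1$.

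**Step 1** (*Restart*). Choose any $e^k\in\mathbb S$ and set $\hat G:=\emptyset$.

**Step 2** (*Oracle call*). Obtain a vector $g^k$ for the input $(x^k,e^k,\varepsilon_j)$. Set $G_k:=\hat G\cup\{g^k\}$.

**Step 3** (*Direction finding*). Let $\hat g^k$ be the least-norm element of $\operatorname{co}G_k$, and let $w_k:=|\hat g^k|$.

**Step 4** (*Stage update*). If $w_k\le\nu_j$, set $t_k:=0$ and $x^{k+1}:=x^k$, increase $j$ and $k$ by 1, and go to Step 1.

**Step 5** (*Descent step*). Set $d^k:=-\hat g^k/|\hat g^k|$. If $s(x^k,d^k,\varepsilon_j)\le-\kappa w_k$, pick $t_k\ge\varepsilon_j$ such that $x^{k+1}:=x^k+t_kd^k$ satisfies $f(x^{k+1})\le f(x^k)-\kappa t_kw_k$, increase $k$ by 1, and go to Step 1.

**Step 6** (*Null step*). Set $t_k:=0$, $x^{k+1}:=x^k$ and $e^{k+1}:=d^k$. Choose $\hat G\subset G_k\cup\{\hat g^k\}$ with $\hat g^k\in\operatorname{co}\hat G$. Increase $k$ by 1 and go to Step 2.

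Let $j_k$ be the stage of the $k$th oracle call. A *cycle* consists of the iterations between two successive executions of Step 1. Within a cycle $x^k$ and $j_k$ are constant, and a finite cycle ends with a stage update or a descent step.

All choices are measurable and may depend on the past. We write $\mathrm P_k$ and $\mathrm E_k$ for probability and expectation conditioned on everything that precedes the $k$th answer, including $x^k$, $e^k$ and $j_k$.

**Assumption 2.1** *There are $\bar\kappa\in(0,1)$ and numbers $q_j\in[0,1]$ with the following properties.*

(1) *If iteration $k$ is a null step, then $\langle g^{k+1},d^k\rangle\ge-\bar\kappa w_k$.*

(2) *Almost surely, if $(x^k,j_k)$ is eventually constant, then $\liminf_k|g^k|<\infty$.*

(3) *For each nonstationary $\bar x$ there are $v\in\mathbb S$ and positive constants $\tau,c,L,p,j_0$ such that, whenever $x^k\in B(\bar x,\tau)$ and $j_k\ge j_0$,*

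$$\mathrm P_k\big(\langle g^k,v\rangle\ge c,\ |g^k|\le L\big)\ge\max\{p,\,1-q_{j_k}\}.\tag{4}$$

*Remark 2.1* (a) With geometric $\varepsilon_j$ and $\nu_j$, Algorithm 2.1 is [15, Alg. 2.1] without its stopping test. Other sequences and arbitrary restart directions are allowed by [15, Rems. 3.1(b) and 2.1(f)]. Taking $\hat G:=\{\hat g^k\}$ at Step 6 keeps the storage at $O(n)$ numbers.

(b) The oracles of [15, Assumptions 2.1 and 4.1] satisfy our assumption with $q_j\equiv0$. Indeed, (2) gives part (1) with $\bar\kappa=\kappa$, and part (1) is postulated in [15, Assumption 4.1]. Boundedness in $d$ gives part (2). Finally, (1) and (3) show that the event in (4) is certain.

(c) At the other extreme, for $q_j\equiv1$ condition (4) asks only for some positive probability. This holds under the following *mean approximation property*: for each $\bar x$ and $\rho>0$ there are $\tau,\sigma,j_0>0$ such that

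$$\mathrm E_kg^k\in\partial_\rho f(\bar x)+B(0,\rho),\quad \mathrm E_k|g^k|^2\le\sigma^2\qquad\text{if }x^k\in B(\bar x,\tau),\ j_k\ge j_0.\tag{5}$$

To see this, take $v,c,\rho$ from (1) and let $Y:=\{\langle g^k,v\rangle\ge c\}$. Then
$$2c\le \mathrm E_k\langle g^k,v\rangle\le c+\sigma\,\mathrm P_k(Y)^{1/2},$$
so $\mathrm P_k(Y)\ge c^2/\sigma^2$. For $L:=\sqrt2\sigma^2/c$, Markov's inequality gives $\mathrm P_k(|g^k|>L)\le c^2/(2\sigma^2)$. Hence (4) holds with $p:=c^2/(2\sigma^2)$.

We next construct a derivative-free oracle satisfying (5). Fix $\eta_j\in(0,1]$ with $\eta_j\to0$. Given $(x,d,\varepsilon)$ at stage $j$, put $\eta:=\eta_j$ and $h:=\eta\varepsilon$. Draw $r$ uniformly from $[0,\varepsilon]$ and $u$ uniformly from $\mathbb S\cap d^\perp$, independently of each other and of the past. The *three-point discrete gradient* is

$$g:=s(x,d,\varepsilon)\,d+(n-1)D(u)\,u,\qquad D(u):=\frac{f(x+rd+hu)-f(x+rd-hu)}{2h}.\tag{6}$$

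For $n=1$ the second term is omitted. That term is the spherical estimator of [12, 22], applied across the segment $[x,x+\varepsilon d]$. The second moment bound below is essentially due to Shamir [22].

**Lemma 2.1** *Let $L>0$ be a Lipschitz constant of $f$ on $B(x,3\varepsilon)$. Then $g$ in (6) satisfies $\langle g,d\rangle=s(x,d,\varepsilon)$ and*

$$|g|\le nL,\qquad \mathrm E|g|^2\le2nL^2,\qquad \mathrm Eg\in\partial_{2\varepsilon}f(x)+B(0,2L\eta).\tag{7}$$

*Consequently, this oracle satisfies Assumption 2.1(1,2) and (5).*

*Proof* The case $n=1$ follows from Lebourg's mean value theorem [7, Thm. 2.3.7], so let $n\ge2$. The identity and the first bound hold because $u\perp d$, $|s|\le L$ and $|D|\le L$.

For fixed $r$, the function $D$ is odd and $L$-Lipschitz on a sphere of dimension $n-2$. If $n\ge3$, the Poincaré inequality on that sphere gives $\mathrm ED^2\le L^2/(n-2)$. Thus $(n-1)^2\mathrm ED^2\le2(n-1)L^2$, which is also true for $n=2$. The second bound follows.

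Let $\bar g$ be the average of $\nabla f$ over the cylinder
$$\{x+rd+z:\ 0\le r\le\varepsilon,\ z\perp d,\ |z|\le h\}\subset B(x,2\varepsilon).$$
Since $\nabla f\in\partial f$ almost everywhere, $\bar g\in\partial_{2\varepsilon}f(x)$. By the divergence theorem on each cross-section and the symmetry $u\mapsto-u$, the projection of $\bar g$ onto $d^\perp$ equals $(n-1)\mathrm E[D(u)u]$. Also, $\langle\bar g,d\rangle$ is the average of $s(x+z,d,\varepsilon)$ over $z$, and so differs from $s(x,d,\varepsilon)$ by at most $2Lh/\varepsilon$. Hence $|\mathrm Eg-\bar g|\le2L\eta$.

The last assertion follows from (7), because $\varepsilon_j,\eta_j\to0$ and $\partial_{2\varepsilon}f(x)\subset\partial_{\tau+2\varepsilon}f(\bar x)$ for $x\in B(\bar x,\tau)$. □

## 3 Convergence analysis

Put $\lambda_j:=\min\{1,\varepsilon_j/q_j\}$, with $\lambda_j:=1$ if $q_j=0$. Roughly, $\lambda_j$ is the distance that the method can expect to cover at stage $j$ before the oracle misleads it.

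**Theorem 3.1** *Let Algorithm 2.1 be run under Assumption 2.1. Suppose that, for some constant $C$,*

$$\sum_{j=1}^\infty\lambda_j=\infty\qquad\text{and}\qquad\min\{t_k,1\}\le C\lambda_{j_k}\quad\text{for all }k.\tag{8}$$

*Then, with probability one,*

$$\text{either } f(x^k)\to-\infty,\ \text{ or } j_k\to\infty \text{ and all cluster points of }\{x^k\}\text{ are stationary.}\tag{9}$$

The proof rests on two lemmas. The first is a standard null step estimate (cf. [15] and [19, Lemma 3.30]).

**Lemma 3.1** *Let Assumption 2.1(1) hold and let iteration $k$ be a null step. Then $w_{k+1}\le w_k$. If $w_k\ge c>0$ and $|g^{k+1}|\le L$, then*

$$w_{k+1}^2\le w_k^2-\omega(c,L),\qquad\omega(c,L):=(1-\bar\kappa)^2c^4/(L+c)^2.\tag{10}$$

*If Assumption 2.1(2) holds too, then almost surely all cycles are finite.*

*Proof* The set $\operatorname{co}G_{k+1}$ contains the segment $[\hat g^k,g^{k+1}]$, so $w_{k+1}\le w_k$. Since $\langle g^{k+1},\hat g^k\rangle\le\bar\kappa w_k^2$, for $\beta\in[0,1]$ we have
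$$w_{k+1}^2\le|\hat g^k+\beta(g^{k+1}-\hat g^k)|^2\le w_k^2-2\beta(1-\bar\kappa)w_k^2+\beta^2(L+w_k)^2.$$
Take $\beta:=(1-\bar\kappa)w_k^2/(L+w_k)^2$. This gives (10), because $w^2/(L+w)$ increases with $w$.

In an infinite cycle at stage $j$ we would have $w_k>\nu_j$ throughout, and $|g^{k+1}|\le L$ infinitely often for some $L$. Then (10) would force $w_k^2\to-\infty$. □

Call a cycle *$c$-successful* if it ends with a descent step at which $w_k\ge c$. The next lemma uses only Steps 4 and 5, so it applies however $w_k$ and $d^k\in\mathbb S$ are computed.

**Lemma 3.2** *Suppose that all cycles are almost surely finite and that (8) holds for some numbers $\lambda_j\in(0,1]$. Suppose that each nonstationary $\bar x$ admits positive constants $\tau,c,\pi,K,j_0$ with the following property. Conditionally on the past, a cycle that starts in $B(\bar x,\tau)$ at a stage $j\ge j_0$ satisfies*

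$$\mathrm P(c\text{-successful})\ge\pi,\qquad\mathrm P(\text{not }c\text{-successful})\le K\varepsilon_j/\lambda_j.\tag{11}$$

*Then (9) holds almost surely.*

*Proof* The values $f(x^k)$ are nonincreasing, so it suffices to consider the event $\Omega_0:=\{\inf_kf(x^k)>-\infty\}$. Each descent step at stage $j$ lowers $f$ by at least $\kappa\varepsilon_j\nu_j$. Hence on $\Omega_0$ each stage has finitely many cycles, and $j_k\to\infty$.

For the $i$th cycle, let $y^i$ be its point, $j(i)$ its stage, $\ell_i:=|y^{i+1}-y^i|$ its step length, and $\mathcal H_i$ the $\sigma$-field of the past at its start. Fix a nonstationary $\bar x$ and its constants. Let
$$A_i:=\{y^i\in B(\bar x,\tau),\ j(i)\ge j_0\}\in\mathcal H_i,$$
and let $S_i\in\mathcal H_{i+1}$ be the event that cycle $i$ is $c$-successful. Define
$$\alpha_i:=\varepsilon_{j(i)}\mathbf 1_{A_i\cap S_i},\qquad\beta_i:=\lambda_{j(i)}\mathbf 1_{A_i\setminus S_i}.$$
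A $c$-successful cycle has $\ell_i\ge\varepsilon_{j(i)}$ and lowers $f$ by at least $\kappa c\ell_i$. Therefore

$$\sum_i\alpha_i\le\sum_i\ell_i\mathbf 1_{S_i}<\infty\quad\text{on }\Omega_0.\tag{12}$$

By (11),
$$\mathrm E[\beta_i\mid\mathcal H_i]\le K\varepsilon_{j(i)}\mathbf 1_{A_i}\le(K/\pi)\,\mathrm E[\alpha_i\mid\mathcal H_i].$$
For $R\in\mathbb N$, the indicator $I_i$ of $\{\sum_{l<i}\alpha_l\le R\}$ is $\mathcal H_i$-measurable. Thus
$$\mathrm E\sum_iI_i\beta_i\le\frac K\pi\,\mathrm E\sum_iI_i\alpha_i\le\frac K\pi\Big(R+\sup_j\varepsilon_j\Big)<\infty.$$
Since $R$ is arbitrary, (12) yields $\sum_i\beta_i<\infty$ almost surely on $\Omega_0$. Combining this with (8) and (12), we get
$$\sum_i\min\{\ell_i,1\}\mathbf 1_{A_i}\le\sum_i\ell_i\mathbf 1_{S_i}+C\sum_i\beta_i<\infty.$$

Fix such an outcome. Choose $i_0$ so that $j(i_0)\ge j_0$ and $\sum_{i\ge i_0}\ell_i\mathbf 1_{A_i}<\tau/2$. Suppose that $y^{i_1}\in B(\bar x,\tau/2)$ for some $i_1\ge i_0$. By induction, $y^i\in B(\bar x,\tau)$, and so $A_i$ occurs, for all $i\ge i_1$. Each stage $j\ge j(i_1)$ is closed by a cycle that ends with a stage update and hence is not $c$-successful. Consequently
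$$\sum_i\beta_i\ge\sum_{j\ge j(i_1)}\lambda_j=\infty,$$
a contradiction.

Thus, almost surely on $\Omega_0$, the iterates eventually avoid $B(\bar x,\tau/2)$. By Lindelöf's theorem, the interiors of countably many such balls cover all nonstationary points. Discarding countably many null sets gives (9). □

*Proof of Theorem 3.1* All cycles are almost surely finite by Lemma 3.1, so it remains to verify (11). Fix a nonstationary $\bar x$ and take the constants of Assumption 2.1(3). Increase $j_0$ so that $\nu_j<c$ for $j\ge j_0$. Let
$$Q:=\{g:\langle g,v\rangle\ge c,\ |g|\le L\},\qquad m:=1+\lceil L^2/\omega(c,L)\rceil.$$

Consider a cycle starting in $B(\bar x,\tau)$ at a stage $j\ge j_0$. Let $Y$ be the event that each of its first $m$ oracle calls either is not made, because the cycle has ended, or returns a vector in $Q$.

The set $Q$ is convex. As long as all answers in the cycle belong to $Q$, we therefore have $\operatorname{co}G_k\subset Q$ and $c\le w_k\le L$. On $Y$ the cycle cannot reach its $m$th call, since (10) would then give
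$$c^2\le w_k^2\le L^2-(m-1)\omega(c,L)\le0.$$
So it ends earlier, with $w_k\ge c>\nu_j$. It must end with a descent step, and it is $c$-successful.

Applying (4) to the $m$ calls in turn shows that the conditional probability of $Y$ is at least $\max\{p,1-q_j\}^m$. In particular it is at least $p^m$, and its complement has probability at most
$$1-(1-q_j)^m\le mq_j\le m\varepsilon_j/\lambda_j.$$
Thus (11) holds with $\pi:=p^m$ and $K:=m$, and Lemma 3.2 applies. □

**Corollary 3.1** *Suppose that $\sum_j\varepsilon_j=\infty$ and $t_k\le C\varepsilon_{j_k}$ for all $k$. If the oracle satisfies Assumption 2.1(1,2) and (5), then (9) holds almost surely. In particular, this is true for the oracle (6) and every locally Lipschitz $f$.*

*Proof* Take $q_j\equiv1$, so that $\lambda_j=\min\{1,\varepsilon_j\}$, and use Remark 2.1(c) and Lemma 2.1. □

The first condition in (8) cannot be weakened, even for a linear objective and a bounded unbiased oracle.

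*Example 3.1* Let $\kappa,\varepsilon_j,\nu_j,q_j$ be any parameters with $\sum_j\lambda_j<\infty$. Put $q_j':=q_j$ if $\lambda_j<1$, and $q_j':=1$ for the finitely many other $j$. Then $\sum_j\varepsilon_j/q'_j<\infty$.

Let $a,b$ be orthonormal in $\mathbb R^2$ and let $f(x):=\langle a,x\rangle$. Always restart with $e^k:=b$, and take descent steps of length $\varepsilon_j$. For the direction $b$, let the oracle return $0$, $a$ or $2a$ with probabilities $q_j'/2$, $1-q_j'$ and $q_j'/2$. For other directions let it return $a$.

This oracle has mean $\nabla f$ and satisfies (2). It satisfies Assumption 2.1 with $v=a$, $c=1$, $L=2$ and $p=1/2$, and the second condition in (8) holds with $C=1$.

Each cycle ends with a stage update with conditional probability at least $q_j'/2$. So stage $j$ has at most $2/q_j'$ cycles on average, and
$$\mathrm E\sum_kt_k\le2\sum_j\varepsilon_j/q_j'<\infty.$$
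Hence $\{x^k\}$ converges almost surely, although $f$ has no stationary point.

*Remark 3.1* (a) If $q_j=O(\varepsilon_j)$, then $\inf_j\lambda_j>0$ and (8) is automatic. Geometric radii and arbitrarily long steps are then admissible. By Remark 2.1(b), the case $q_j\equiv0$ contains [15, Thm. 3.1] and its extension in [15, Sect. 4].

(b) For $q_j\equiv1$, the choice $\varepsilon_j=1/j$ with a bounded number of step doublings satisfies (8). Example 3.1 shows that the geometric radii of [15] can fail in this case. We do not claim that the step bound in (8) is necessary.

(c) The probability $p^m$ may be extremely small, so the proof gives no useful rate for noisy oracles. The reason is that projection can combine errors into a short vector $\hat g^k$. The first variant below avoids this.

## 4 Extensions

We first replace projection by averaging. The resulting update resembles the perceptron rule [20], and fixed weights are also used in [8, 18]. Choose numbers $a_j>0$ and use the following step.

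**Step 3′** (*Averaging*). Let $m$ be the number of oracle calls made so far in the current cycle, and let $\hat g^k$ be the arithmetic mean of their answers. Set $w_k:=\max\{|\hat g^k|,a_j/\sqrt m\}$.

If $\hat g^k=0$, Step 5 may use any $d^k\in\mathbb S$. Only a running sum has to be stored. With the oracle (6) and descent steps of length $\varepsilon_j$, an iteration costs at most four new $f$-values.

**Theorem 4.1** *Let Algorithm 2.1 use Step 3′, the oracle (6) and $\kappa\le1/4$.*

(i) *If $a_j^2/\ln(1/\varepsilon_j)\to\infty$, then (9) holds almost surely for every locally Lipschitz $f$, without condition (8).*

(ii) *Let $f$ be $L$-Lipschitz with $L>0$ and $\Delta:=f(x^1)-\inf f<\infty$. Let $\varepsilon_j$ and $\nu_j$ be nonincreasing and $a_j$ nondecreasing. For $J\ge1$ put $N_J:=J+\Delta/(\kappa\varepsilon_J\nu_J)$. The expected number of iterations in stages $1,\dots,J$ is at most*
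$$N_J\big[1+10(4nL^2+a_J^2)/\nu_J^2\big].$$
*With probability at least $1-N_J\exp(-a_J^2/(8nL^2))$, the point $x$ at which stage $J$ ends satisfies*
$$\operatorname{dist}(0,\partial_{2\varepsilon_J}f(x))\le2\nu_J+2L\eta_J.$$

*Proof* Consider one cycle at a point $x$, condition on its past, and drop the stage index. Let $L$ be as in Lemma 2.1. Denote the answers in the cycle by $g_1,g_2,\dots$ and their number by $N$. Let $\Sigma_m:=g_1+\dots+g_m$, and let $W_m$ be the corresponding value of $w_k$. We claim that

$$\mathrm EN\le1+10M/\nu^2,\qquad M:=4nL^2+a^2,\tag{13}$$

and that, for $c>0$,

$$\mathrm P(W_N\le c)\le e^{-a^2/(8nL^2)}\quad\text{if }\operatorname{dist}(0,\partial_{2\varepsilon}f(x))\ge2c+2L\eta.\tag{14}$$

*Proof of (13).* Put $U_m:=|\Sigma_m|^2/m$ for $m\le N$, and $U_m:=0$ for $m>N$. If $N>m$, the $m$th iteration of the cycle is a null step. The mean value property then gives
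$$\langle g_{m+1},\Sigma_m\rangle\le\kappa W_m|\Sigma_m|\le\kappa mW_m^2\le(U_m+a^2)/4.$$
Expanding $|\Sigma_m+g_{m+1}|^2$ and using (7), we obtain on $\{N>m\}$

$$\mathrm E[U_{m+1}\mid\text{past}]\le U_m+\frac{M-U_m}{2(m+1)}.\tag{15}$$

This is also true on $\{N\le m\}$, where $U_{m+1}=0$. Since $\mathrm EU_1\le M$, induction gives $\mathrm EU_m\le M$ for all $m$.

Let $m\ge m_0:=\lceil2M/\nu^2\rceil$. On $\{N>m\}$ we have $W_m>\nu\ge a/\sqrt m$, and hence $U_m>\nu^2m\ge2M$. The last term in (15) is then at most $-\nu^2/8$. Therefore
$$\mathrm EU_{m+1}\le\mathrm EU_m-(\nu^2/8)\,\mathrm P(N>m).$$
Summing over $m\ge m_0$ yields $\mathrm EN\le m_0+8M/\nu^2$, which implies (13).

*Proof of (14).* Let $v$ be the normalized least-norm element of $\partial_{2\varepsilon}f(x)$, and let $\bar g_i$ be the conditional mean of $g_i$. By (7), $\langle\bar g_i,v\rangle\ge2c$. Moreover $c\le L$.

The variables $X_i:=\langle\bar g_i-g_i,v\rangle$ have conditional mean zero and conditional variance at most $2nL^2$, and $|X_i|\le2nL$. For $\zeta:=c/(4nL^2)$ we have $|\zeta X_i|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,
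$$\mathrm E[e^{\zeta X_i}\mid\text{past}]\le1+2nL^2\zeta^2\le e^{\zeta c/2}.$$
Hence $Z_m:=\exp\big(\zeta\sum_{i\le\min\{m,N\}}(X_i-c/2)\big)$ is a positive supermartingale, and $\mathrm EZ_N\le1$ by Fatou's lemma.

If $W_N\le c$, then $N\ge a^2/c^2$ and $\langle\Sigma_N,v\rangle\le cN$, so $\sum_{i\le N}X_i\ge cN$. It follows that
$$Z_N\ge e^{\zeta cN/2}\ge e^{a^2/(8nL^2)}.$$
Markov's inequality gives (14).

*Proof of (i).* Cycles are almost surely finite by (13). Given a nonstationary $\bar x$, take $c,\rho$ from (1), and let $L$ be a Lipschitz constant of $f$ on $B(\bar x,2\rho)$. Let $x\in B(\bar x,\rho/3)$, and let $j$ be so large that $\varepsilon_j\le\rho/3$, $2L\eta_j\le\rho$ and $\nu_j\le c$.

Then $\partial_{2\varepsilon_j}f(x)\subset\partial_\rho f(\bar x)$, and (1) shows that this set has distance at least $2c+\rho$ from the origin. So (14) applies. A cycle with $W_N>c$ is $c$-successful, and the bound in (14) is at most $\min\{\varepsilon_j,1/2\}$ for large $j$. Lemma 3.2 now applies with $\lambda_j\equiv1$, $C=K=1$ and $\pi=1/2$.

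*Proof of (ii).* Stages $1,\dots,J$ contain $J$ stage updates and at most $\Delta/(\kappa\varepsilon_J\nu_J)$ descent steps, hence at most $N_J$ cycles. Summing (13) over these cycles gives the first claim. For the second, apply (14) with $c:=\nu_J$ to each cycle of stage $J$ whose point violates the stated inequality, and take a union bound. □

*Remark 4.1* (a) Suppose that $L$, $\Delta$ and targets $\varepsilon>0$, $\nu\in(0,L]$, $\delta\in(0,1/2]$ are given. Take $\kappa=1/4$, $\varepsilon_1=\varepsilon$, $\nu_1=\nu$, $\eta_1=\nu/L$ and $a_1^2=8nL^2\ln(N_1/\delta)$, with descent steps of length $\varepsilon_1$. With probability at least $1-\delta$, the first stage ends at a point with $\operatorname{dist}(0,\partial_{2\varepsilon}f(x))\le4\nu$. The expected number of $f$-values is
$$O\Big(\frac{nL^2}{\nu^2}\Big(1+\frac\Delta{\varepsilon\nu}\Big)\ln\frac{N_1}\delta\Big).$$
This is the bound of [18] up to the logarithm. Note that [18] also allows noisy $f$-values, whereas we need exact ones.

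(b) The choice $\varepsilon_j=\mu^j$, $\nu_j=\eta_j=\theta^j$, $a_j=j\sqrt n$ with $\mu,\theta\in(0,1)$ uses neither $L$ nor $\Delta$. It meets the parameter conditions of both parts of Theorem 4.1. The failure probabilities in (ii) are then summable over $J$, although they are small only for $J$ large relative to $L^2$.

We turn to deterministic oracles, and first show that (3) is out of reach at bounded cost. The proof uses a function with constant slope in a hidden direction, as in the lower bound of [10] (see also [17]). Ramsey's theorem lets one such function serve for infinitely many radii.

**Proposition 4.1** *Let $n\ge2$. For any deterministic rule that computes $\gamma(x,d,\varepsilon)$ from at most $N$ adaptively chosen values of $f$, there is a Lipschitz $f$ for which (3) fails at $\bar x=0$.*

*Proof* Fix $d$ and apply the rule to $f\equiv0$ at $(0,d,1/l)$ for $l=1,2,\dots$. Let $Z_l$ be the set of queried points and $\gamma_l$ the result. If $\gamma_l\not\to0$, then $f\equiv0$ violates (3). So assume that $\gamma_l\to0$.

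Choose unit vectors $v_1,\dots,v_{2N^2}$ and $\alpha\in(0,1)$ so that the double cones $\{z:|\langle z,v_r\rangle|>\alpha|z|\}$ are pairwise disjoint. For $l\ne l'$, the set $Z_l\cup Z_{l'}$ has fewer than $2N^2$ pairs of points. So one of the cones contains none of their differences, and we color $\{l,l'\}$ by its index. By Ramsey's theorem there are an infinite set $I$ and a vector $v=v_r$ such that
$$|\langle z-z',v\rangle|\le\alpha|z-z'|\quad\text{for all }z,z'\in Z:=\bigcup_{l\in I}Z_l.$$

Let $P$ be the orthogonal projection onto $v^\perp$. The map $Pz\mapsto\langle z,v\rangle$ is well defined on $PZ$ and has Lipschitz constant at most $\alpha/\sqrt{1-\alpha^2}$. Extend it to a Lipschitz function $\varphi$ on $v^\perp$, and put $f(x):=\langle x,v\rangle-\varphi(Px)$.

Since $f$ vanishes on $Z$, the rule again returns $\gamma_l$ for $l\in I$. But $f(x+tv)=f(x)+t$, so every subgradient $g$ of $f$ satisfies $\langle g,v\rangle=1$. As $\gamma_l\to0$, property (3) fails for every $\rho<1$. □

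Nevertheless, (3) can be dispensed with if each bundle is started suitably. Call a sequence $\{u^i\}\subset\mathbb S$ *recurrently dense* if, for each nonempty open subset of $\mathbb S$, there is $W$ such that any $W$ consecutive terms include a point of that subset. For example, take a dense sequence $z^0,z^1,\dots$ in $\mathbb S$ and put $u^i:=z^r$, where $2^r$ is the largest power of 2 dividing $i$. Such directions are borrowed from direct search [1, 11], and in particular from the cyclically dense sequences of [21].

**Theorem 4.2** *In Algorithm 2.1 with the original Step 3, let the $i$th cycle start with*
$$e^k:=u^i,\qquad g^k:=s(x^k,u^i,\varepsilon_{j_k})\,u^i,$$
*where $\{u^i\}$ is recurrently dense. Let all other answers be deterministic and satisfy Assumption 2.1(1,2). Suppose that $\varepsilon_j$ is nonincreasing, $\sum_j\varepsilon_j=\infty$ and $t_k\le C\varepsilon_{j_k}$ for all $k$. Then (9) holds for every locally Lipschitz $f$.*

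*Proof* Assume that $f_*:=\lim_kf(x^k)>-\infty$. By Lemma 3.1 all cycles are finite, and $j_k\to\infty$ as in Lemma 3.2, whose notation we keep.

Suppose that $\bar x$ is a nonstationary cluster point. Take $v,c,\rho$ from (1), let $L$ bound the norms of the elements of $\partial_\rho f(\bar x)$, and put $\tau:=\rho/2$. Call $i$ *good* if $|u^i+v|<c/L$. For some $W$, any $W$ consecutive indices include a good one.

Let $i$ be good, with $y^i\in B(\bar x,\tau)$, $\varepsilon_{j(i)}\le\tau$ and $\nu_{j(i)}<c$. Lebourg's theorem and (1) give $s(y^i,u^i,\varepsilon_{j(i)})\le-c$. At the first iteration of cycle $i$ we thus have $w_k=-s(y^i,u^i,\varepsilon_{j(i)})\ge c$ and $d^k=u^i$. The descent test is passed, so

$$f(y^i)-f(y^{i+1})\ge\kappa c\,\varepsilon_{j(i)}.\tag{16}$$

Take a large $i_1$ with $y^{i_1}\in B(\bar x,\tau/2)$. Let $i_2\le\infty$ be the first later index with $y^{i_2}\notin B(\bar x,\tau)$. For $i_1+W\le i<i_2$ there is a good $i'\in(i-W,i]$, and $\varepsilon_{j(i)}\le\varepsilon_{j(i')}$. Each $i'$ is used at most $W$ times, so (16) gives

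$$\sum_{i_1\le i<i_2}\varepsilon_{j(i)}\le W\varepsilon_{j(i_1)}+\frac{W}{\kappa c}\big[f(y^{i_1})-f_*\big].\tag{17}$$

For $i_1$ large enough, the right side is less than $\tau/(2C)$. Since $\ell_i\le C\varepsilon_{j(i)}$, the iterates cannot leave $B(\bar x,\tau)$, and hence $i_2=\infty$. The left side of (17) is then at least $\sum_{j\ge j(i_1)}\varepsilon_j=\infty$, a contradiction. □

After null steps, Theorem 4.2 permits the original discrete gradients of [2], which satisfy (2) and are bounded in $d$ for fixed $(x,\varepsilon)$. With the stated restarts, radii and steps, the DG method therefore needs nothing of $f$ beyond local Lipschitz continuity. A polynomial bound such as that of Theorem 4.1(ii) is impossible here, because every deterministic method with local information needs exponentially many calls in $n$ in the worst case [10, 17].
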